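\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,natbib}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}

\title{Four Matrix Inequalities Suffice for Robust\\ Overparameterized Asymmetric Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on an overparameterized factorization $UV\T$ recovers a low-rank matrix from few linear measurements when it starts near zero. Wind (2023) proved that this holds for moderately small initializations, and that it survives adversarial perturbations of every step. That proof follows ten quantities through two phases, and differentiates a time-dependent splitting of the factors into signal and nuisance.

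We give a short proof of the same theorems. It shows that four matrix inequalities persist along the trajectory, by one eigenvector computation for each. There is a single phase, all projections are fixed, and no pseudoinverse appears. The hypotheses are those of the original results, and the error bound for perturbed gradient flow improves by the square root of the condition number.
\end{abstract}

\section{Introduction}
An overparameterized model can fit its training data in many ways, and most of them generalize poorly. Gradient descent from a small initialization nevertheless tends to find a good one. Matrix sensing is one of the few non-convex problems where this \textit{implicit regularization} can be proved. The task is to recover a matrix $Y\in\R^{n_1\times n_2}$ of rank $r$ from linear measurements $\A(Y)\in\R^m$, and the algorithm is gradient descent on
\[
L(U,V)=\tfrac12\norm{\A(Y-UV\T)}^2,\qquad U\in\R^{n_1\times h},\quad V\in\R^{n_2\times h}.
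\]
The width $h$ may be arbitrarily large, and there is no regularizer.

\citet{wind} showed that this algorithm succeeds from a polynomially small initialization, even if every step is perturbed and the measurements change between steps. The main theorem there concerns a differential equation called \textit{perturbed gradient flow}. Guarantees for gradient descent and stochastic gradient descent follow from it. Its proof is long. The stacked factors are split into a signal and a nuisance part by a projection that moves with the iterate. Eight coupled bounds are then maintained from a warm-up phase onwards, and two more in a local phase.

This paper proves the flow theorem and both of its applications from scratch. The only non-elementary tools we quote are Bernstein's inequality and nets of the sphere, and they are needed only for stochastic gradient descent. Write $W=\binom UV$. The simplification has three sources:
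\begin{itemize}
\item We bound $WW\T$ from above by one constant matrix, in the semidefinite order. This replaces four separate bounds on parts of $W$.
\item We show that $W$ maps the unit ball close to a fixed narrow cone around the target subspace. This one inequality controls both the nuisance and the misalignment, so the moving projection and its derivative are not needed.
\item We show that the cone inequality forces a top eigenvector of the residual to overlap the singular spaces of $Y$. The residual then contracts without an auxiliary quantity or a separate phase.
\end{itemize}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\prec,\preceq$ for the semidefinite order. Singular values are $\sigma_1\ge\sigma_2\ge\dots$, padded with zeros. The symbol $\lesssim$ hides a universal constant. Subscripts denote time and are often omitted. For $X\in\R^{n_1\times n_2}$, let
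\[
\hat X=\begin{pmatrix}0&X\\X\T&0\end{pmatrix},\qquad J=\begin{pmatrix}I_{n_1}&0\\0&-I_{n_2}\end{pmatrix},\qquad\text{so that}\quad\norm{\hat X}=\norm X,\quad J\hat X=-\hat XJ.
\]
Throughout, $Y$ has rank $r\ge1$, and
\[
\sigma=\sigma_r(Y),\qquad\kappa=\norm Y/\sigma,\qquad\epsilon=\norm{W_0},\qquad\ell=\log(\sigma/\epsilon^2).
\]

\section{Main results}
We use the model of \citet{wind}.

\begin{definition}[Perturbed gradient descent]
Given a learning rate $\eta>0$, linear measurement operators $\A_k$ and square matrices $\tilde E_k$, the iterates are
\[
W_{(k+1)\eta}=W_{k\eta}-\eta\nabla L_k(W_{k\eta})+\eta\tilde E_kW_{k\eta},\qquad L_k(W)=\tfrac12\norm{\A_k(Y-UV\T)}^2.
\]
The size of the perturbations is $\xi=\sup_k\norm{\tilde E_k}$.
\end{definition}

\begin{definition}[Misalignment]\label{def:alpha}
For a compact singular value decomposition $Y=U_Y\Lambda_YV_Y\T$, put
\[
\alpha=\frac{\sqrt2\,\epsilon}{\sigma_r(U_Y\T U_0+V_Y\T V_0)}\ge1.
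\]
The denominator is always assumed to be positive.
\end{definition}

\subsection{Recovery from RIP measurements}
\begin{definition}[Restricted isometry property]
An operator $\A$ has RIP with rank $k$ and constant $\rho$ if $\big|\norm{\A(X)}^2-\norm X_F^2\big|\le\rho\norm X_F^2$ for every $X$ of rank at most $k$.
\end{definition}

\begin{theorem}\label{thm:rip}
For every $C_1\ge1$ there is $c_0>0$, depending only on $C_1$, with the following property. Let $W$ follow perturbed gradient descent, where each $\A_k$ has RIP with rank $r+1$ and constant $c_0/(\sqrt r\kappa^2)$. Suppose that
\[
\alpha\le C_1,\qquad
\epsilon\le\frac{c_0\sqrt\sigma}{\min(n_1,n_2)^2/r^2+\kappa},\qquad
\eta\le\frac{c_0}{\kappa^3\ell\norm Y},\qquad
\xi\le\frac{c_0\norm Y}{\kappa^3\ell}.
\]
Then, for $K=\lceil5\ell/(\eta\sigma)\rceil$,
\begin{equation}\label{eq:recovery}
\norm{Y-U_{K\eta}V_{K\eta}\T}\lesssim\Big(\frac{\epsilon^2}{\sigma}\Big)^{2/3}\sigma+\sqrt\kappa\,\xi.
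\end{equation}
\end{theorem}

\textbf{Comparison with \citet{wind}:} This is Theorem 2.8 of that paper, with $\sqrt\kappa\,\xi$ in place of $\kappa\xi$. As there, nothing depends on the width $h$.

\subsection{Recovery by mini-batch stochastic gradient descent}
\begin{theorem}\label{thm:sgd}
In Theorem~\ref{thm:rip}, replace the RIP hypothesis by the following. Each step draws a fresh operator $[\A_k(X)]_i=m^{-1/2}\langle A_{k,i},X\rangle$, $1\le i\le m$, where the entries of the $A_{k,i}$ are i.i.d.\ standard normal and independent of the iterates so far. Let $p\in(0,1)$ and
\[
m\ge Cr\kappa^4\big(n_1+n_2+\log(K/p)\big),
\]
where $C$ depends only on $C_1$. Then \eqref{eq:recovery} holds with probability at least $1-p$.
\end{theorem}

\textbf{Batch size:} This contains Theorem 2.9 of \citet{wind}, where the logarithmic terms multiply $n_1+n_2$.

\section{Related work}
Recovery from a small initialization under RIP was first proved for positive semidefinite targets \citep{li,stoger}. For rectangular targets one must also control the imbalance $U\T U-V\T V$, which gradient flow conserves \citep{du}. \citet{ye} treated the fully observed problem. \citet{ssx} treated RIP measurements, with three phases and an initialization exponentially small in $\kappa$. Both that paper and \citet{wind} use the moving signal and nuisance decomposition of \citet{stoger}.

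Later work has addressed other questions. \citet{xiong} obtain linear convergence at a rate depending on the initialization. \citet{chen} give local rates in the presence of a balancing regularizer, by tracking six blocks of $WW\T$. We know of no other proof of the theorems of \citet{wind}.

That paper is the closest to ours, and we reuse several of its ideas. These are the reduction to a perturbed flow, the formulation through $\hat Y$ and $J$, the estimates of the imbalance and of the RIP error, and the differentiation of the signal and the residual along extremal vectors. The bounds in \eqref{eq:N} below are also versions of bounds used there. None of its results is assumed.

Our remaining tools are classical in other fields. Semidefinite comparison is standard for matrix Riccati equations \citep{reid}, and \citet{benarous} apply it to quadratic networks. Describing invariant cones by indefinite quadratic forms is standard in hyperbolic dynamics \citep{lewowicz,wojtkowski}. Testing a matrix inequality on a null vector at its first failure is the idea of the maximum principle of \citet{hamilton}. Our contribution is the choice of inequalities in Theorem~\ref{thm:four}, and the proof that they sustain each other.

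\section{Perturbed gradient flow}
The residual is the symmetric matrix
\begin{equation}\label{eq:R}
R=\begin{pmatrix}0&Y-UV\T\\Y\T-VU\T&0\end{pmatrix}=\hat Y-\tfrac12\big(WW\T-JWW\T J\big),
\end{equation}
and perturbed gradient flow is the equation
\begin{equation}\label{eq:flow}
\dot W_t=(R_t+E_t)W_t,\qquad0\le t\le T.
\end{equation}
Here $W$ is continuous, $W$ and $E$ are piecewise smooth, and the equation holds between the break points. The bracket in \eqref{eq:R} is a difference of two positive semidefinite matrices of norm $\norm W^2$. Hence
\begin{equation}\label{eq:crude}
\norm R\le\norm Y+\tfrac12\norm W^2<3\norm Y\qquad\text{if }\norm W^2\le\tfrac94\norm Y.
\end{equation}

\begin{assumption}\label{asm}
Fix $\eta,\beta,\mu,\nu\ge0$ and $\gamma\ge1$. Call $W$ \textit{admissible} if $\norm W^2\le\frac94\norm Y$ and $\gamma\sigma_{r+1}^2(W)\le\norm Y$. For $0\le t<T$, let $\tau=\lfloor t/\eta\rfloor\eta$, or $\tau=t$ if $\eta=0$. Whenever $W_\tau$ is admissible, we require
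\[
\norm{E_t}\le\beta\big(\norm{R_\tau}+\gamma\sigma_{r+1}^2(W_\tau)\big)+\mu\norm Y,\qquad\norm{JE_t+E_t\T J}\le\nu\norm Y.
\]
\end{assumption}

\begin{theorem}\label{thm:flow}
Let $c=10^{-6}$, $0<\theta\le\frac12$ and $5\ell/\sigma\le T\le6\ell/\sigma$. Let $W$ solve \eqref{eq:flow}, and let Assumption~\ref{asm} hold with
\[
\beta\le\frac{c^2\theta^2}{\alpha\kappa^2},\qquad
\mu\le\frac{c^2}{\alpha\kappa^2},\qquad
\nu\le\frac{c^2\theta^2}{\alpha\kappa^2T\norm Y},\qquad
\eta\le\frac1\sigma.
\]
Suppose also that
\[
\epsilon\le\min\Big(\frac{\sqrt\kappa}{\sqrt\alpha\,\gamma},\frac{c\theta}{\alpha\kappa}\Big)\sqrt{\norm Y}.
\]
Then $W_t$ is admissible for all $t\in[0,T]$, and
\begin{equation}\label{eq:main}
\norm{R_T}\lesssim\big(1+\beta\gamma\sqrt\kappa\big)\Big(\frac{\epsilon^2}{\sigma}\Big)^{1-\theta}\sigma+\sqrt\kappa\,\mu\norm Y.
\end{equation}
\end{theorem}

\textbf{Strength of the statement:} Taking $T=5\ell/\sigma$ and multiplying the right side of \eqref{eq:main} by $\sqrt\kappa$ gives Theorem 4.3 of \citet{wind}. The proof given there uses an extra factor $\theta^2$ in the condition on $\mu$. We prove the theorem as stated, without that factor.

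\textbf{Normalization:} Divide $Y$, $E$ and $\tilde E_k$ by $\sigma$, divide $W$ by $\sqrt\sigma$, and multiply time and $\eta$ by $\sigma$. This preserves the dynamics and all three theorems. From now on we therefore take $\sigma=1$ and $\norm Y=\kappa$.

\section{Proofs of Theorems \ref{thm:rip} and \ref{thm:sgd}}
Let $X_k=Y-U_{k\eta}V_{k\eta}\T$, and let $\Delta_k=\A_k^*\A_k(X_k)-X_k$ be the measurement error. A step of perturbed gradient descent is then
\[
W_{(k+1)\eta}=(I+\eta G_k)W_{k\eta},\qquad G_k=R_{k\eta}+\hat\Delta_k+\tilde E_k.
\]
Set $\gamma=\min(n_1,n_2)/r$. We need two routine estimates, proved in Appendices~\ref{app:step} and~\ref{app:meas}.

\begin{proposition}\label{prop:step}
Suppose that $W_{k\eta}$ is admissible, $14\eta\kappa\le1$ and $\norm{\Delta_k}+\xi\le\kappa$. Then the linear interpolation from $W_{k\eta}$ to $W_{(k+1)\eta}$ solves \eqref{eq:flow} with a smooth $E$ satisfying
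\[
\norm{E_t}\le14\eta\kappa\norm{R_{k\eta}}+2\norm{\Delta_k}+2\xi,\qquad\norm{JE_t+E_t\T J}\le64\eta\kappa^2+2\xi.
\]
\end{proposition}

\begin{proposition}\label{prop:meas}
In the setting of Theorem~\ref{thm:rip}, and with probability at least $1-p$ in the setting of Theorem~\ref{thm:sgd},
\[
\norm{\Delta_k}\le\frac{2c_0}{\kappa^2}\big(\norm{R_{k\eta}}+\gamma\sigma_{r+1}^2(W_{k\eta})\big)\qquad\text{for all }0\le k<K.
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:rip} and~\ref{thm:sgd}]
Work on the event of Proposition~\ref{prop:meas}. For small $c_0$ we have $\eta\le1\le\ell$, so $T=K\eta$ lies in $[5\ell,6\ell]$. At an admissible iterate, \eqref{eq:crude} gives $\norm{\Delta_k}\le8c_0$, so Proposition~\ref{prop:step} applies.

Interpolate the iterates linearly. If some iterate is inadmissible, hold the path constant from the first such iterate onwards. There \eqref{eq:flow} holds with $E=-R$, and Assumption~\ref{asm} requires nothing. The whole path thus satisfies Assumption~\ref{asm} with
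\[
\beta=14\eta\kappa+\frac{4c_0}{\kappa^2}\le\frac{18c_0}{\kappa^2},\qquad
\mu=\frac{2\xi}\kappa\le\frac{2c_0}{\kappa^3},\qquad
\nu=64\eta\kappa+\frac{2\xi}\kappa\le\frac{396c_0}{\kappa^3T}.
\]
Also $\epsilon\le c_0/(\gamma^2+\kappa)$. So Theorem~\ref{thm:flow} applies with $\theta=1/12$ once $c_0$ is small in terms of $C_1$. It shows that the path is always admissible, so it was never held constant. Since $\beta\sqrt\kappa\le1$ and $1\le\gamma\le\epsilon^{-1/2}$, it also gives
\[
\norm{Y-U_TV_T\T}\lesssim\gamma\epsilon^{11/6}+\sqrt\kappa\,\xi\le\epsilon^{4/3}+\sqrt\kappa\,\xi.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:flow}}
\subsection{Setup}
Let $P_+,P_0,P_-$ be the orthogonal projections onto the positive, zero and negative eigenspaces of $\hat Y$, and let $P_\perp=P_0+P_-$. The nonzero eigenvalues of $\hat Y$ are $\pm\sigma_i(Y)$, with absolute values in $[1,\kappa]$. The columns of $2^{-1/2}\binom{U_Y}{V_Y}$ are an orthonormal basis of the range of $P_+$. Since $J\hat Y=-\hat YJ$, we have $JP_\pm=P_\mp J$ and $JP_0=P_0J$. Put
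\[
S=WW\T,\qquad N=JSJ,\qquad\text{so that}\qquad2R=2\hat Y+N-S.
\]

We use the small parameters
\[
\delta=\max\big(2c\theta,\ \kappa\sqrt{\alpha\mu}\big)\le c,\qquad\lambda=\frac{\delta}{\alpha\sqrt\kappa}\le\delta.
\]
The hypotheses of the theorem imply
\begin{equation}\label{eq:hyp}
\max(\beta,\ \mu,\ \kappa T\nu)\le\frac{\delta^2}{\alpha\kappa^2},\qquad\epsilon<\lambda,\qquad\gamma\epsilon\le\kappa,\qquad\eta\le1.
\end{equation}
Define two constant matrices,
\[
D=2\hat YP_++\delta(P_++P_0)+\lambda^2P_-,\qquad H=P_\perp-\delta P_+,
\]
and the scalar functions
\begin{gather*}
\omega_t=2\epsilon^2e^{2\delta t},\qquad b_t=\frac{\epsilon^2}{2\alpha^2}e^{3t/5},\qquad a_t=\min\big(b_t,\tfrac43\big),\\
M_t=\frac{4\kappa}{b_t}+\frac1c\Big(\omega_T+\sqrt\kappa\,(\beta\gamma\omega_T+\mu\kappa)\Big).
\end{gather*}
Since $T\le6\ell$, we have $\omega_T\le2\epsilon^{2-24\delta}\le\epsilon$. Hence, on $[0,T]$,
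\begin{equation}\label{eq:omega}
\omega\le\delta,\qquad\gamma\omega\le\kappa,\qquad\omega\le4\alpha^2a,\qquad\omega\le cM.
\end{equation}

\subsection{The four inequalities}
\begin{theorem}\label{thm:four}
The following hold at every $t\in[0,T]$.
\begin{enumerate}
\item \textup{(Ceiling)} $S_t\prec D$.
\item \textup{(Cone)} $W_t\T HW_t\prec\omega_tI$.
\item \textup{(Floor)} $u\T S_tu>a_t$ for all unit vectors $u$ in the range of $P_+$.
\item \textup{(Residual)} $R_t\prec M_tI$.
\end{enumerate}
\end{theorem}

Since $JRJ=-R$, the last item is equivalent to $\norm{R_t}<M_t$.

\begin{proof}
All four hold at time $0$. Indeed, $S_0\preceq\epsilon^2I\prec\lambda^2I\preceq D$ and $W_0\T HW_0\preceq\epsilon^2I$. Definition~\ref{def:alpha} gives $u\T S_0u\ge\epsilon^2/\alpha^2$, and $\norm{R_0}<3\kappa<M_0$.

Suppose that $t>0$ is the first time at which one of them fails. Their non-strict versions then hold on $[0,t]$, and one of the four is an equality at time $t$ on some unit vector. The slack on this fixed vector is positive before $t$ and zero at $t$, so its left derivative is at most zero. We will show in each case that it is positive. At time $t$, derivatives are taken from the left and $E$ denotes the left limit. We first collect what the non-strict inequalities give on $[0,t]$.

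\medskip
\textbf{Consequences of the ceiling.} We have $\norm W^2\le2\kappa+\delta\le\frac94\kappa$, $\norm{P_\perp W}^2\le\delta$ and $\norm{P_-W}\le\lambda$. Also $N\preceq JDJ=-2\hat YP_-+\delta P_\perp+\lambda^2P_+$. Therefore
\begin{equation}\label{eq:N}
P_\perp(2\hat Y+N)P_\perp\preceq\delta P_\perp,\qquad
\norm{NP_+}=\norm{SP_-}\le\lambda\norm W\le\frac{3\delta}{2\alpha}.
\end{equation}

\textbf{Consequences of the cone.} Written out, the cone inequality says that
\begin{equation}\label{eq:cone}
\norm{P_\perp Ww}^2\le\delta\norm{P_+Ww}^2+\omega\norm w^2\qquad\text{for all }w\in\R^h.
\end{equation}
The kernel of $P_+W$ has codimension at most $r$, so $\sigma_{r+1}^2(W)\le\omega$ by the min-max principle. By \eqref{eq:omega}, $W$ is admissible.

\medskip
\textbf{The perturbation and the imbalance.} Assumption~\ref{asm} now gives $\norm E\le\beta(\norm{R_\tau}+\gamma\omega_T)+\mu\kappa$. We can bound $\norm{R_\tau}$ either by $3\kappa$ or by $M_\tau\le e^{3\eta/5}M\le2M$. With \eqref{eq:hyp}, \eqref{eq:omega} and the definition of $M$, these two choices give
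\begin{equation}\label{eq:E}
\norm E\le\frac{5\delta^2}{\alpha\kappa},\qquad\sqrt\kappa\norm E\le(2\delta^2+c)M\le2cM.
\end{equation}
Since $JR=-RJ$, the imbalance $B=W\T JW$ satisfies $\dot B=W\T(JE+E\T J)W$. Integration gives
\begin{equation}\label{eq:B}
\norm B\le\epsilon^2+\tfrac94\kappa^2\nu T\le\frac{4\delta^2}{\alpha\kappa}.
\end{equation}

\textbf{Case 1: the ceiling fails.} There is a unit vector $v$ with $Sv=Dv$. Using $NS=JWBW\T$ and then \eqref{eq:E} and \eqref{eq:B}, we get
\begin{align*}
v\T\dot Sv=v\T(2\hat Y-S+N+2E)Sv
&\le-v\T D(D-2\hat Y)v+\big(\norm B+2\norm E\big)\norm W\norm{W\T v}\\
&\le-v\T D(D-2\hat Y)v+21\delta\lambda\norm{W\T v}.
\end{align*}
On the ranges of $P_+$ and $P_0$ we have $D\succeq\delta I$ and $D-2\hat Y=\delta I$. On the range of $P_-$ we have $D=\lambda^2I$ and $D-2\hat Y\succeq2I$. So $v\T D(D-2\hat Y)v$ is at least $\lambda^2$, and also at least $\delta v\T Dv=\delta\norm{W\T v}^2>0$. It is therefore at least their geometric mean $\sqrt\delta\,\lambda\norm{W\T v}$. As $21\delta<\sqrt\delta$, we get $v\T\dot Sv<0$.

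\medskip
\textbf{Case 2: the cone fails.} There is a unit vector $w$ with $W\T HWw=\omega w$. Put $x=Ww$, $x_+=P_+x$ and $x_\perp=P_\perp x$. Then $x\T Hx=\omega$, so $x\ne0$. Also $SHx=\omega x$, so $x\T HSx\ge0$. Hence
\begin{align*}
\tfrac{d}{dt}\,w\T W\T HWw&=x\T H(2\hat Y+N-S+2E)x\\
&\le x_\perp\T(2\hat Y+N)x_\perp-\delta x_+\T(2\hat Y+N)x_++(1-\delta)x_\perp\T Nx_++2\norm E\norm x^2\\
&\le\delta\norm{x_\perp}^2-2\delta\norm{x_+}^2+\big(\tfrac34\delta+10\delta^2\big)\norm x^2\\
&<2\delta\norm{x_\perp}^2-\delta\norm{x_+}^2\ \le\ 2\delta\,x\T Hx\ =\ \dot\omega.
\end{align*}
The third line uses \eqref{eq:N}, \eqref{eq:E}, $N\succeq0$ and $\norm{x_\perp}\norm{x_+}\le\frac12\norm x^2$.

\medskip
\textbf{Case 3: the floor fails.} There is a unit vector $u=P_+u$ with $P_+Su=au$. Put $x=Su$. Applying \eqref{eq:cone} to $w=W\T u$, for which $\norm w^2=a$, gives $\norm x^2\le(1+\delta)a^2+\omega a$. By \eqref{eq:omega}, this implies both $\norm x^2\le(\frac43+3\delta)a$ and $\norm x\le3\alpha a$. Moreover, $u\T\hat Yx=a\,u\T\hat Yu\ge a$, and $\norm{Nu}+2\norm E\le2\delta/\alpha$ by \eqref{eq:N} and \eqref{eq:E}. Thus
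\[
u\T\dot Su=u\T(2\hat Y-S+N+2E)x\ge2a-\norm x^2-\frac{2\delta}\alpha\norm x\ge\big(\tfrac23-9\delta\big)a>\tfrac35a\ge\dot a.
\]

\textbf{Case 4: the residual bound fails.} There is a unit vector $v$ with $Rv=Mv$, and $\norm R=M$. By \eqref{eq:crude} we have $4\kappa/b\le M<3\kappa$, so $a=\frac43$. Let $v'=Jv$, so that $Rv'=-Mv'$, and let $g=(\norm{W\T v}^2+\norm{W\T v'}^2)^{1/2}$. By \eqref{eq:R} and \eqref{eq:E},
\begin{equation}\label{eq:dR}
\begin{split}
v\T\dot Rv&=-v\T(R+E)Sv+(v')\T(R+E)Sv'\\
&\le-Mg^2+\sqrt2\norm E\norm Wg\ \le\ -Mg(g-5c).
\end{split}
\end{equation}
It suffices to prove $g\ge\frac45$, since \eqref{eq:dR} then gives $v\T\dot Rv<-\frac35M\le\dot M$.

We first show that $R$ is small on the kernel of $\hat Y$. Let $q=\norm{P_\perp SP_0}$. From $SP_0=NP_0-2RP_0$ and $\norm{P_+NP_0}=\norm{P_-SP_0}\le q$, we get $\norm{P_+SP_0}\le q+2M$. Apply \eqref{eq:cone} to $w=W\T y$ for unit vectors $y=P_0y$, noting that $\norm w^2=y\T Sy\le q$. This yields
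\[
q^2\le\delta(q+2M)^2+\omega q,\qquad\text{and so}\qquad q\le\sqrt\delta\,(q+2M)+\omega.
\]
Since $\sqrt\delta\le10^{-3}$ and $\omega\le10^{-6}M$, we obtain $\norm{P_0RP_0}\le\norm{P_0SP_0}\le q\le M/100$.

Now split $v=v_0+v_1$ with $v_0=P_0v$. Then
\[
M\norm{v_0}=\norm{P_0Rv}\le\tfrac M{100}\norm{v_0}+M\norm{v_1}.
\]
So $\norm{v_1}\ge0.99\norm{v_0}$, which forces $\norm{v_1}\ge0.7$. Finally, $\norm{P_+v}^2+\norm{P_+v'}^2=\norm{v_1}^2$. The triangle inequality in $\R^{2h}$, the floor, and $\norm{P_\perp W}^2\le\delta$ give
\[
g\ge\big\|(W\T P_+v,\ W\T P_+v')\big\|-\big\|(W\T P_\perp v,\ W\T P_\perp v')\big\|\ge0.7\sqrt{4/3}-\sqrt{2\delta}>\tfrac45.
\]

In every case the slack has a positive left derivative, which is the required contradiction.
\end{proof}

\subsection{The final error}
The ceiling and the cone imply admissibility, as shown above. It remains to evaluate $M_T$. Since $T\ge5\ell$ and $\epsilon<\lambda$, we have $4\kappa/b_T\le8\alpha^2\kappa\epsilon^4\le8\delta^2\epsilon^2\le\omega_T$. Hence
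\[
\norm{R_T}<M_T\lesssim(1+\beta\gamma\sqrt\kappa)\,\omega_T+\kappa^{3/2}\mu,\qquad\omega_T\le2\epsilon^{2-24\delta}.
\]
If $\delta=2c\theta$, then $\omega_T\le2\epsilon^{2-2\theta}$, and \eqref{eq:main} follows.

Otherwise $\delta^2=\alpha\kappa^2\mu$, and the term $\kappa^{3/2}\mu$ absorbs the others. Indeed, \eqref{eq:hyp} gives $\beta\le\mu$, so $\beta\gamma\sqrt\kappa\,\omega_T\le\kappa^{3/2}\mu$ by \eqref{eq:omega}. Also, since $\delta^{-24\delta}\le2$,
\[
\omega_T\le2\lambda^{2-24\delta}\le\frac{2\delta^{2-24\delta}}{\alpha\sqrt\kappa}\le\frac{4\delta^2}{\alpha\sqrt\kappa}=4\kappa^{3/2}\mu.
\]
This completes the proof of Theorem~\ref{thm:flow}.\qed

\appendix
\section{From gradient descent to gradient flow}\label{app:step}
\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $G=G_k$ and $t=k\eta+s$ with $0\le s\le\eta$. By \eqref{eq:crude}, $\norm G\le4\kappa$, so $s\norm G\le\frac12$. The interpolation $W_t=(I+sG)W_{k\eta}$ satisfies $\dot W_t=G(I+sG)^{-1}W_t$. This is \eqref{eq:flow} with
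\[
E_t=\hat\Delta_k+\tilde E_k+(R_{k\eta}-R_t)-Z,\qquad Z=sG^2(I+sG)^{-1}.
\]
We have $\norm Z\le2\eta\norm G^2\le8\eta\kappa\norm G$. By \eqref{eq:R},
\[
\norm{R_t-R_{k\eta}}\le\norm{W_tW_t\T-W_{k\eta}W_{k\eta}\T}\le\tfrac94\kappa\big(2s\norm G+s^2\norm G^2\big)\le6\eta\kappa\norm G.
\]
Thus $\norm{E_t}\le\norm{\Delta_k}+\xi+14\eta\kappa\norm G$, and the first claim follows from $\norm G\le\norm{R_{k\eta}}+\norm{\Delta_k}+\xi$. The matrices $\hat\Delta_k$, $R_{k\eta}$ and $R_t$ are symmetric and anticommute with $J$. Hence $\norm{JE_t+E_t\T J}\le2\xi+2\norm Z\le2\xi+64\eta\kappa^2$.
\end{proof}

\section{Bounding the measurement error}\label{app:meas}
\begin{proof}[Proof of Proposition~\ref{prop:meas}]
Let $\rho=c_0/(\sqrt r\kappa^2)$. Fix $k$ and drop it from the notation. Since $UV\T$ is a submatrix of $WW\T$, Weyl's inequality gives
\[
\sigma_{2r+1}(X)\le\sigma_{r+1}(UV\T)\le\sigma_{r+1}^2(W).
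\]
Group the singular value decomposition of $X$, in decreasing order, into $\lceil\gamma\rceil$ blocks $X^{(j)}$ of $r$ terms each, the last possibly shorter. The first two blocks have norm at most $\norm R$, and the others have norm at most $\sigma_{r+1}^2(W)$. Therefore
\[
\sum_j\norm{X^{(j)}}_F\le2\sqrt r\big(\norm R+\gamma\sigma_{r+1}^2(W)\big),
\]
and it suffices to prove $\norm\Delta\le\rho\sum_j\norm{X^{(j)}}_F$.

\textbf{RIP measurements.} Let $f(Z)=\norm{\A(Z)}^2-\norm Z_F^2$. If $Z$ has rank at most $r$, $\norm Z_F=1$, and $u,v$ are unit vectors, then
\[
u\T\big(\A^*\A(Z)-Z\big)v=\frac{f(Z+uv\T)-f(Z-uv\T)}4\le\frac\rho4\big(\norm{Z+uv\T}_F^2+\norm{Z-uv\T}_F^2\big)=\rho.
\]
Apply this to each nonzero block after rescaling, and sum.

\textbf{Gaussian mini-batches.} We use two standard facts \citep[Sections 2.7, 2.8, 4.2 and 4.4]{vershynin}. First, let $(g_i,g_i')$ be i.i.d.\ pairs of possibly correlated standard normal variables. By Bernstein's inequality, for $0<s\le1$, the average $\frac1m\sum_{i=1}^mg_ig_i'$ differs from its mean by more than $s$ with probability at most $2e^{-c_1ms^2}$, where $c_1>0$ is universal. Second, there is a set of at most $9^{n_1+n_2}$ pairs of unit vectors $(u,v)$ such that $\norm Z\le2\max_{(u,v)}|u\T Zv|$ for all $Z\in\R^{n_1\times n_2}$.

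Condition on $X$, which is independent of the current batch. If $X=0$ there is nothing to prove. Otherwise, rescale so that $\norm X_F=1$. Then
\[
u\T\Delta v=\frac1m\sum_{i=1}^m\langle A_i,X\rangle\langle A_i,uv\T\rangle-u\T Xv
\]
is such an average minus its mean. Take $s=\rho/2$ and a union bound over the pairs. We get $\norm\Delta\le\rho\norm X_F\le\rho\sum_j\norm{X^{(j)}}_F$, except with probability at most $2\cdot9^{n_1+n_2}e^{-c_1m\rho^2/4}$. This is at most $p/K$ when $C$ is large in terms of $c_0$. A union bound over the $K$ steps finishes the proof.
\end{proof}

\end{document}
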